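# Multiple testing with arbitrary algorithms: exact FDR control at a vanishing cost in power

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple testing methods that learn structure from the data usually control the false discovery rate (FDR) by limiting the complexity of what is learned, or by hiding part of the data from the learner. We show that exact FDR control requires almost no sacrifice of this kind. Consider Gaussian statistics with a known, well-conditioned covariance, and any list of $M$ testing algorithms, none of which needs to be valid, stable or monotone. We prove that there is one randomized procedure that controls the FDR exactly, for every mean vector, and that nearly matches the best algorithm in the list at every mean vector whose nonzero entries have magnitudes in a prescribed range. In this comparison an algorithm is charged only for false discoveries beyond the target proportion. For a single algorithm the comparison is on the same data, and it extends down to polylogarithmically many signals. For dense signals of bounded strength and a relative increase $\varepsilon\ge0$ in sample size, the list may have $\log M=o(\varepsilon n+\sqrt n)$, and this order is optimal. For independent p-values we also give an explicit construction, whose validity requires no model for the non-nulls.

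## 1 Introduction

When many hypotheses are tested at once, the signals often form a pattern, and an algorithm that finds the pattern can gain a great deal of power. The same algorithm may also find patterns in noise. It can then work well on some problems and make mostly false discoveries on others, and the analyst does not know which case applies.

Li and Barber [15] made this tradeoff precise for their structure-adaptive Benjamini–Hochberg algorithm (SABHA). They bound its excess FDR by the Rademacher complexity of the class from which its weights are fitted. This raises a question about all procedures. *Suppose that an algorithm of unlimited complexity happens to work on the problem at hand. How much of its power must be given up in order to guarantee the FDR on every other problem as well?*

We show that, in the Gaussian model, the answer is a vanishing fraction. The guarantee holds separately at each mean vector, with no prior and no assumption on the algorithm. Complexity matters only if we also wish to compete with the best of many algorithms. It then limits power and has no effect on validity, and we find the order of the largest complexity that can be afforded.

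**Outline** Section 2 reviews related work and introduces our basic construction. Section 3 states the results, for independent p-values and for dependent z-scores, and Section 4 applies them. Section 5 contains the main proofs and Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 2 Method

### 2.1 Background: FDR control with learned structure

We test $n\ge2$ hypotheses at a level $\alpha\in(0,1/2]$. The set of nulls is $\mathcal H_0$, and $s=n-|\mathcal H_0|$ is the number of signals. Procedures may be randomized. A procedure makes $T$ true and $V$ false discoveries, $R=T+V$ in total, and $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$ [3].

**Restricting complexity** SABHA fits weights $1/\widehat q_i$, with $\widehat q$ in a class $\mathcal Q$, using the p-values above a threshold $\tau$. Let $\mathcal Q_{\rm inv}$ be the set of weight vectors and $\mathrm{Rad}(\mathcal Q_{\rm inv})=n^{-1}\mathbb E\sup_{x\in\mathcal Q_{\rm inv}}|\langle x,\sigma\rangle|$, with $\sigma$ uniform on $\{\pm1\}^n$. Under independence, its FDR is at most $\alpha(1+\mathrm{Rad}(\mathcal Q_{\rm inv})/(1-\tau))$ [15]. Under Gaussian dependence, the bound in [15] also involves the probability of making few discoveries.

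**Hiding data** Cross-weighting [11], AdaPT [14], knockoffs [2] and the conformal PLIS method [20] give exact control with flexible learners. The learner sees only held-out, masked or otherwise altered data. Their guarantees do not compare the resulting power with that of an arbitrary algorithm that sees everything.

**Matching an oracle** Ahn, Lin and Mei [1] ask whether exact FDR control is compatible with Bayes-optimal power. They propose valid procedures for a linear model with i.i.d. coefficients and conjecture their optimality. We know of no earlier published result that preserves the power of an arbitrary algorithm at each parameter value.

### 2.2 Certifying an arbitrary algorithm

The last step of our method converts scores into a rejection set. It is a randomized relative of the e-BH procedure [19].

**Definition 1** (Selection step). *Given scores $r_i\in[0,1]$ and positive numbers $D,D_1,\dots,D_n$, let $w_i=r_i\min\{1,D/D_i\}$ and $W=\sum_iw_i$. If $W\geq1$, then with probability $\min\{1,\alpha W/D\}$ reject a random set of exactly $\lfloor W\rfloor$ hypotheses, which contains each $i$ with probability $w_i\lfloor W\rfloor/W$. In all other cases reject nothing.*

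Such a set can be drawn by systematic sampling. The number $D$ will estimate how many false discoveries the scores contain, and $D_i$ will be a version of $D$ that does not use the $i$th statistic.

Fix $\eta\in(0,1)$. Throughout, $S\subseteq[n]$ is a random set, independent of the data, that omits each index independently with probability $\eta$. For a function $F$ of $S$ and the data, write
$$\bar F=\mathbb E_S[F],\qquad \bar F^{(i)}=\mathbb E_S[F\mid i\notin S],$$
with the data held fixed.

Let $\mathcal A$ be any algorithm that receives $S$ and the p-values $P_S$ and rejects a subset of $S$. Let $f_i(S,P)$ be the probability that it rejects $i$, and set
$$t_i(S,P)=\int_0^1f_i(S,P_{i\to u})\,du,$$
where $P_{i\to u}$ is $P$ with its $i$th entry replaced by $u$. Thus $t_i$ is the level at which $\mathcal A$ implicitly tests hypothesis $i$.

**Definition 2** (Certified algorithm). *Fix $\tau\in(0,1)$, and let $K=1/(1-\tau)$, $L=\log(1+nK)$, $\Lambda=8KL/\eta^2$ and $\psi(u)=K\mathbb 1\{u>\tau\}$. Put $B=1+\sum_it_i\psi(P_i)$. The certified version of $\mathcal A$ runs the selection step with*
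$$r_i=\mathbb E_S\mathbb 1\{P_i<t_i\},\qquad D=(1+\eta)\bar B+\Lambda,\qquad D_i=(1+\eta)\bar B^{(i)}+\Lambda .$$

The sum in $B$ is the one that constrains the weights in SABHA, with $t_i$ in the role of the weight. It descends from Storey's estimator [18], and Luo, Fithian and Lei [16] use a similar sum to estimate the FDR of a general selection rule. Averaging over $S$ is bagging, which stabilizes any bounded algorithm [17]. We will need this stability in relative terms, at the scale of the number of discoveries.

## 3 False discovery control and power results

An algorithm that rejects everything has full power, so any comparison must charge for false discoveries. We charge only for those beyond the target proportion, and define the *net power*
$$U(\mathcal A)=\mathbb E[T]-\alpha^{-1}\,\mathbb E\big[(V-\alpha R)_+\big].$$
If the false discovery proportion of $\mathcal A$ is at most $\alpha$ on the problem at hand, then $U(\mathcal A)=\mathbb E[T]$. We write $T^*$ for the number of true discoveries of our procedure.

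### 3.1 Independent p-values

Validity holds under the distributional assumptions of [15, Theorem 1].

**Theorem 1.** *Suppose that the null p-values are mutually independent, are independent of the non-nulls, and satisfy $\Pr(P_i\le t)\le t$ for all $t$. Then the certified version of any algorithm has $\mathrm{FDR}\le\alpha$.*

**Theorem 2.** *Suppose that all the p-values are independent, the nulls are uniform, and the non-nulls have nonincreasing densities. For any algorithm $\mathcal A$, with $U(\mathcal A)$ computed on the input $(S,P_S)$, the certified version satisfies*
$$\mathbb E[T^*]\ge U(\mathcal A)-11\eta s-\frac{12KL}{\alpha\eta^2}-\frac2\alpha\sum_{i\notin\mathcal H_0}\frac{\Pr(P_i>\tau)}{1-\tau}.$$

For fixed $\alpha,\tau$ and $s\gg\log n$, the first two error terms are $O(s^{2/3}\log^{1/3}n)$ at the best $\eta$. The last is the usual bias of Storey's estimator. For one-sided z-tests with means at least $a>0$ and $\tau\ge1/2$, each summand is at most $e^{-a\Phi^{-1}(\tau)}$. In that case the total loss is $o(s)$ whenever $s\gg\log n$, if $\eta\to0$ and $\tau\to1$ slowly.

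### 3.2 Dependent z-scores

Theorem 2 concerns an algorithm run with a few p-values missing, and some algorithms fail if even one is missing. Our main theorem removes this restriction. It also allows correlation, signals of both signs, and many competitors.

Let $Z\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is a known correlation matrix with condition number at most $\kappa$. Let $\mathcal H_0=\{i:\mu_i=0\}$. Call a procedure *valid* if its FDR is at most $\alpha$ for every $\mu\in\mathbb R^n$. For $0<a\le b$ with $b\ge1$, define
$$\Theta(a,b)=\{\mu\in\mathbb R^n:\ \text{for each }i,\ \mu_i=0\text{ or }a\le|\mu_i|\le b\}.$$
Subscripts on $\mathbb E$ and $U$ indicate the mean of $Z$. Multiplying the sample size by $1+\varepsilon$ multiplies this mean by $\sqrt{1+\varepsilon}$.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $C=C(\alpha,a,\kappa,\delta)$ with the following property. Let $\mathcal A_1,\dots,\mathcal A_M$ be any procedures based on $Z$, let $\varepsilon\in[0,1]$, and let $1\le k\le n$. Then there is a single valid procedure such that, for every $\mu\in\Theta(a,b)$ with $s=\|\mu\|_0\le k$,*
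$$\mathbb E_{\sqrt{1+\varepsilon}\,\mu}[T^*]\ \ge\ \max_{m\le M}U_\mu(\mathcal A_m)-\delta s-C\,\frac{\log M+(b^2+\log n)^2}{\varepsilon+1/(b\sqrt k)}.$$

To interpret the bound, fix $a$ and $\kappa$, take $b^2=O(\log n)$, and let $\delta\to0$ slowly.

- With $M=1$ and $\varepsilon=0$, any algorithm can be replaced by a valid one *on the same data*, at a loss of $o(k)$ discoveries, once $k\gg\log^5n$.
- With any fixed $\varepsilon>0$ and $k=n$, one procedure covers all sparsity levels. Its loss is $o(s)$ for $s\gg\log M+\log^2n$. The best competitor may depend on $\mu$ in any way.

**Comments on assumptions** The bounds $a,b,k$ enter only the power guarantee. A lower bound on signal size cannot be dropped. If all the $\mu_i$ are nonzero but tend to zero, rejecting everything has net power $n$, while a valid procedure rejects anything with probability at most $\alpha+o(1)$.

### 3.3 The optimal complexity

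For fixed $b$ and $k=n$, Theorem 3 gives a loss of $o(n)$ whenever $\log M=o(\varepsilon n+\sqrt n)$. This order cannot be improved for any $\varepsilon$.

**Theorem 4.** *Let $\Sigma=\mathbf I_n$. There are $c,C>0$, depending only on $\alpha$ and $a$, such that for all $n$ and all $\varepsilon\in[0,1]$ some list of procedures with $\log M\le C(\varepsilon n+\sqrt n)$ has the following property. For every valid procedure there is a $\mu\in\{0,a\}^n$ with*
$$\mathbb E_{\sqrt{1+\varepsilon}\,\mu}[T^*]\le\max_{m\le M}U_\mu(\mathcal A_m)-cn .$$

## 4 Applications to specific types of structure

In this section $\alpha$, $a$ and $\kappa$ are fixed.

### 4.1 Variable selection

Consider a Gaussian linear model with known noise level and a design of full column rank. The standardized least squares coefficients form a vector $Z$ as above. They are sufficient, so any selection algorithm can be simulated from $Z$. If their correlation matrix is well conditioned, Theorem 3 therefore applies to the lasso, to best subset selection, and to posterior selection under any prior. It also applies to the best choice, given the true coefficients, from a grid of tuning parameters.

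### 4.2 Sparse patterns

Every procedure has $U\ge s-\alpha^{-1}\mathbb E[(s-T)+V]$, so Theorem 3 gives the following.

**Corollary 1.** *Let $b^2=O(\log n)$ and $k\gg\log^5n$, and let $\Theta'$ be any set of $k$-sparse vectors in $\Theta(a,b)$. Suppose some estimator recovers the support with $o(k)$ expected errors, uniformly on $\Theta'$. Then some valid procedure misses only $o(k)$ signals in expectation, uniformly on $\Theta'$.*

In this range, any threshold for approximate recovery of clusters, paths or submatrices is thus attained, with the same constant, by a procedure that stays valid when the assumed structure is absent.

### 4.3 Classes of weights

Rademacher complexity now reappears as a condition for power. Let $P_i=2\Phi(-|Z_i|)$, and let $\mathcal A_{q,t}$ reject those $i$ with $P_i\le t/q_i$.

**Corollary 2.** *Fix $b$ and $q_0>0$, and let $\mathcal Q\subseteq[q_0,1]^n$ satisfy $\mathrm{Rad}(\mathcal Q_{\rm inv})\to0$. There are valid procedures such that, uniformly over $\mu\in\Theta(a,b)$,*
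$$\mathbb E_\mu[T^*]\ge\sup_{q\in\mathcal Q,\ t\in[0,1]}U_\mu(\mathcal A_{q,t})-o(n).$$

This covers the ordered, grouped and low total variation classes of [15] whenever their complexity vanishes. The proof is in Appendix D.

## 5 Proofs of the main results

### 5.1 Selection and stability

**Lemma 1.** *Let $A=\sum_ir_i$ and $\Delta=\sum_ir_i(1-D/D_i)_+$. The selection step satisfies $\mathrm{FDR}\le\alpha\sum_{i\in\mathcal H_0}\mathbb E[r_i/D_i]$ and*
$$\mathbb E[T^*\mid\text{data}]\ge\sum_{i\notin\mathcal H_0}r_i-1-2\Delta-\alpha^{-1}(D-\alpha A)_+ .$$

*Proof.* Given the data, a null $i$ contributes at most $(\alpha W/D)(w_i/W)\le\alpha r_i/D_i$ to the expected false discovery proportion.

For the second claim, passing from $r$ to $w$ loses at most $A-W=\Delta$ discoveries, and rounding loses at most one. The chance of rejecting nothing loses at most
$$W(1-\alpha W/D)_+\le\alpha^{-1}(D-\alpha W)_+\le\Delta+\alpha^{-1}(D-\alpha A)_+ .\qquad\square$$

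The next lemma follows the entropy proof of Chang's inequality [12].

**Lemma 2.** *Let $F(S)>0$ satisfy $\max F\le e^L\min F$, and let $x_i=\bar F^{(i)}/\bar F$. Then*
$$\sum_i\frac{(x_i-1)^2}{1\vee x_i}\le\frac{2L}\eta .$$
*In particular, for $\gamma\le1$, at most $4L/(\eta\gamma^2)$ indices have $|x_i-1|>\gamma$.*

*Proof.* Reweight the law of $S$ by $F/\bar F$. The new law has relative entropy at most $L$ and gives $\{i\notin S\}$ probability $\eta x_i$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. The $i$th of these is at least
$$\eta(x_i\log x_i-x_i+1)\ge\frac{\eta(x_i-1)^2}{2(1\vee x_i)}.\qquad\square$$

We also record that $U\ge0$ implies $\mathbb E[V-\alpha R]\le\alpha\mathbb E[T]$. Since $\alpha\le1/2$,
$$U\ge0\quad\Longrightarrow\quad\mathbb E[V]\le4\alpha s\ \text{ and }\ \mathbb E[R]\le3s.\tag{1}$$

### 5.2 Independent p-values (Theorems 1 and 2)

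*Proof of Theorem 1.* Put $b_i=\bar t_i\psi(P_i)\in[0,K]$. Both $\bar t_i$ and $D_i$ are functions of $P_{-i}$. For a null $i$ we have $\mathbb E[r_i\mid P_{-i}]\le\bar t_i\le\mathbb E[b_i\mid P_{-i}]$. By Lemma 1, it is enough to show that $\sum_ib_i/D_i\le1$ for every $P$.

Let $x_i=\bar B^{(i)}/\bar B$ and $d_i=(1-x_i)_+$. Since $1\le B\le e^L$, Lemma 2 gives $\sum_id_i^2\le2L/\eta$. From $D-D_i\le d_iD$ we get $1/D_i\le1/D+d_i/D_i$. Applying this twice,
$$\frac1{D_i}\le\frac{1+d_i}D+\frac{d_i^2}\Lambda .$$
Now use $d_i\le\eta/2+d_i^2/(2\eta)$ and $\sum_ib_i\le\bar B$:
$$\sum_i\frac{b_i}{D_i}\le\frac{(1+\eta/2)\bar B+\Lambda/8}{(1+\eta)\bar B+\Lambda}+\frac{2KL}{\eta\Lambda}\le\Big(1-\frac\eta4\Big)+\frac\eta4=1.\qquad\square$$

For power, we need $\bar B$ to track the number of false discoveries, whatever the algorithm does.

**Lemma 3.** *Let the $P_i$ be independent, and let each $g_i$ be a bounded function of $(S,P_S)$. Then*
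$$\mathbb E\Big[\Big(\sum_i\big(\bar g_i-\mathbb E[\bar g_i\mid P_{-i}]\big)\Big)^2\Big]\le\frac1{e\eta}\sum_i\mathbb E[g_i^2].$$

*Proof.* For fixed $S$, let $g_i=\sum_Jg_{i,J}$ be the orthogonal Hoeffding decomposition in $P$. The component $g_{i,J}$ vanishes unless $J\subseteq S$. By Cauchy–Schwarz, $\mathbb E[\bar g_{i,J}^2]\le(1-\eta)^{|J|}\mathbb E[g_{i,J}^2]$. The left side of the claim equals
$$\sum_J\mathbb E\Big[\Big(\sum_{i\in J}\bar g_{i,J}\Big)^2\Big]\le\sum_J|J|(1-\eta)^{|J|}\sum_{i\in J}\mathbb E[g_{i,J}^2],$$
and $j(1-\eta)^j\le1/(e\eta)$ for all $j$. $\square$

*Proof of Theorem 2.* We may assume $U(\mathcal A)\ge0$, so that (1) holds. Let $I=\sum_{i\notin\mathcal H_0}\mathbb E[\psi(P_i)]$ and $f_i'=\mathbb 1\{P_i<t_i\}$. By the Neyman–Pearson lemma, $\mathbb E[f_i'-f_i\mid S,P_{-i}]\ge0$, with equality for nulls. Hence
$$\mathbb E\sum_{i\notin\mathcal H_0}r_i\ge\mathbb E[T],\qquad\mathbb E[A]\le3s,\qquad\mathbb E[\bar B]\le1+4\alpha s+I.$$
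With $x_i$ as above, $(1-D/D_i)_+\le(1-1/x_i)_+\le\eta+(1-1/x_i)_+^2/(4\eta)$. Lemma 2 therefore gives $2\mathbb E[\Delta]\le6\eta s+L/\eta^2$.

Next let $g_i=(t_i\psi(P_i)-f_i)\mathbb 1\{i\in\mathcal H_0\}+\alpha(f_i-f_i')$. Then
$$\bar B-\alpha A=1+\sum_{i\notin\mathcal H_0}\bar t_i\psi(P_i)+\mathbb E[V-\alpha R\mid P]+\sum_i\bar g_i,$$
and $\mathbb E[\bar g_i\mid P_{-i}]\le0$ for every $i$. Nulls have $\mathbb E[g_i^2]\le(K+1)\mathbb E[f_i]$ and non-nulls have $g_i^2\le\alpha^2$, so $\sum_i\mathbb E[g_i^2]\le9K\alpha s$. By Lemma 3,
$$\alpha^{-1}\mathbb E\Big(\sum_i\bar g_i\Big)_+\le2\sqrt{\frac{Ks}{\alpha\eta}}\le\eta s+\frac K{\alpha\eta^2}.$$
Since $D=\bar B+\eta\bar B+\Lambda$, Jensen's inequality gives
$$\alpha^{-1}\mathbb E(D-\alpha A)_+\le\alpha^{-1}\mathbb E(V-\alpha R)_++5\eta s+\frac{2+2I+\Lambda}\alpha+\frac K{\alpha\eta^2}.$$
Substitute these bounds into Lemma 1, and use $K,L\ge1$ and $\alpha\le1/2$. $\square$

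### 5.3 Dependent z-scores (Theorem 3)

The proof has three steps. We first extend certification to z-scores. We then show that, under any prior, neither a few erased coordinates nor the identity of the best competitor has much effect on the posterior. Finally, a minimax argument removes the prior.

#### 5.3.1 Certification

We erase coordinates of $Y=\Sigma^{-1}Z$. The following result is proved in Appendix A.

**Proposition 1.** *Fix $\eta,\rho\in(0,1)$ and functions $f_i(S,Y_S)\in[0,1]$. There is a valid procedure such that, if the mean of $Z$ is drawn from any distribution on $\Theta(a,2b)$, then*
$$\begin{aligned}\mathbb E[T^*]\ge{}&\mathbb E\sum_{i\notin\mathcal H_0}f_i-\frac1\alpha\mathbb E\Big(\mathbb E\Big[\sum_if_i\,(\mathbb 1\{i\in\mathcal H_0\}-\alpha)\Bigm|Y\Big]\Big)_+\\&-\frac{5\rho}\alpha\mathbb E\Big[s+\sum_if_i\Big]-C(\alpha,a,\kappa,\rho)\Big((b^2+\log n)^2+\frac{\log n}\eta\Big).\end{aligned}$$

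#### 5.3.2 Insensitivity of the posterior

Let $\mu$ have any prior $\Pi$ on $\Theta(a,b)$, let $\bar s=\mathbb E\|\mu\|_0$, and let $m=m(\mu)\in\{0,\dots,M\}$ be any label. For $\lambda\in[0,2]$, put $\nu=\sqrt\lambda\,\mu$ and draw $Z\sim\mathcal N(\nu,\Sigma)$. We compare two levels of information,
$$\mathcal F=\sigma(m,S,Y)\qquad\text{and}\qquad\mathcal G=\sigma(S,Y_S).$$
Write $\hat\nu=\mathbb E[\nu\mid\mathcal F]$ and $\hat p_i=\Pr(\nu_i\ne0\mid\mathcal F)$. Define $\tilde\nu$ and $\tilde p_i$ in the same way using $\mathcal G$.

**Lemma 4.** *For each $\varepsilon\in(0,1]$ there is a $\lambda\in[1,1+\varepsilon]$ such that*
$$\mathbb E\|\hat\nu-\tilde\nu\|^2\le\frac{4\kappa}\varepsilon\big(\log(M+1)+\eta\kappa b^2\bar s\big).$$

*Proof.* We use the identity of Guo, Shamai and Verdú [9]. If $x$ is a bounded random vector and $X_\lambda=\sqrt\lambda x+\mathcal N(0,\mathbf I)$, then the mutual information satisfies
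$$2I(x;X_\ell)=\int_0^\ell\mathbb E\|x-\mathbb E[x\mid X_\lambda]\|^2\,d\lambda.\tag{2}$$
Take $x=\Sigma^{-1/2}\mu$ and $X_\lambda=\Sigma^{-1/2}Z$. Let $\hat x$ and $\tilde x$ be the conditional means of $x$ given $\mathcal F$ and $\mathcal G$. Applying (2) conditionally on $m$,
$$\int_0^2\mathbb E\|x-\hat x\|^2d\lambda=2I(x;X_2\mid m)\ge2I(x;X_2)-2\log(M+1).$$

Observing $Y_S$ is equivalent to observing $H_SX_\lambda$, where $H_S$ is the orthogonal projection onto the span of $\{\Sigma^{-1/2}e_j:j\in S\}$. Applying (2) conditionally on $S$, and then data processing,
$$\int_0^2\mathbb E\|H_S(x-\tilde x)\|^2d\lambda\le2I(x;X_2).$$
The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, so
$$\mathbb E\|(\mathbf I-H_S)(x-\tilde x)\|^2\le\mathbb E\|(\mathbf I-H_S)x\|^2\le\kappa\,\mathbb E\|\mu_{S^c}\|^2\le\eta\kappa b^2\bar s.$$
Since $\mathcal G\subseteq\mathcal F$, we have $\mathbb E\|\hat x-\tilde x\|^2=\mathbb E\|x-\tilde x\|^2-\mathbb E\|x-\hat x\|^2$. Its integral over $[0,2]$ is thus at most $2\log(M+1)+2\eta\kappa b^2\bar s$. Restrict the integral to $[1,1+\varepsilon]$ and use $\|\hat\nu-\tilde\nu\|^2\le2\kappa\|\hat x-\tilde x\|^2$. $\square$

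Testing depends on posterior probabilities, so we must pass from means to probabilities with an error that scales with $\bar s$ and not with $n$. This is done in Appendix B.

**Lemma 5.** *For $\lambda\in[1,2]$ and $\xi\in(0,1)$,*
$$\mathcal E:=\sum_i\mathbb E(\hat p_i-\tilde p_i)^2\le\big(10\xi+16\eta\kappa^2(b^2+\log n)\big)\bar s+2+C(a,\xi)\,\mathbb E\|\hat\nu-\tilde\nu\|^2 .$$

#### 5.3.3 Completing the proof

First let $\varepsilon>0$. Add to the list the procedure $\mathcal A_0$ that rejects nothing. Let $m(\mu)$ be the first index maximizing $U_\mu(\mathcal A_m)$, and let $u(\mu)\ge0$ be the maximum. We will find a valid procedure such that
$$\mathbb E_{\sqrt{1+\varepsilon}\,\mu}[T^*]>u(\mu)-\frac\delta2\|\mu\|_0-\frac C\varepsilon\big(\log M+(b^2+\log n)^2\big)\quad\text{for all }\mu\in\Theta(a,b).\tag{3}$$

**The bound on average** Fix a prior $\Pi$ and take $\lambda$ from Lemma 4. For $c\in(0,1]$, the map $Z\mapsto cZ+\sqrt{1-c^2}\,\mathcal N(0,\Sigma)$ multiplies the mean by $c$ and preserves the covariance and the set of nulls. We may therefore work with data whose mean is $\sqrt\lambda\mu$.

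Consider an oracle that knows $m$, reduces the mean further to $\mu$, and runs $\mathcal A_m$. Let $o_i(m,Y)$ be its probability of rejecting $i$, and let $T,V,R$ be its counts. Its net power is $\mathbb E[u(\mu)]$. Define
$$f_i=\mathbb E[o_i\mid\mathcal G].$$
By (1), $\mathbb E\sum_if_i=\mathbb E\sum_io_i\le3\bar s$. By Cauchy–Schwarz, both $\mathbb E\sum_if_i|\hat p_i-\tilde p_i|$ and $\mathbb E\sum_io_i|\hat p_i-\tilde p_i|$ are at most $e_0:=\sqrt{3\bar s\mathcal E}$. Therefore
$$\mathbb E\sum_{i\notin\mathcal H_0}f_i=\mathbb E\sum_if_i\tilde p_i=\mathbb E\sum_io_i\tilde p_i\ge\mathbb E[T]-e_0 .$$
Using Jensen's inequality three times, the expected positive part in Proposition 1 is at most
$$\begin{aligned}\mathbb E\Big(\sum_if_i(1-\alpha-\hat p_i)\Big)_+&\le e_0+\mathbb E\Big(\sum_if_i(1-\alpha-\tilde p_i)\Big)_+\le e_0+\mathbb E\Big(\sum_io_i(1-\alpha-\tilde p_i)\Big)_+\\&\le2e_0+\mathbb E\Big(\sum_io_i(1-\alpha-\hat p_i)\Big)_+\le2e_0+\mathbb E(V-\alpha R)_+ .\end{aligned}$$
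Also $3e_0/\alpha\le\delta\bar s/8+54\mathcal E/(\alpha^2\delta)$. So Proposition 1 yields a valid procedure with
$$\mathbb E[T^*]\ge\mathbb E[u(\mu)]-\Big(\frac\delta8+\frac{20\rho}\alpha\Big)\bar s-\frac{54\,\mathcal E}{\alpha^2\delta}-C\Big((b^2+\log n)^2+\frac{\log n}\eta\Big).$$
Bound $\mathcal E$ by Lemmas 4 and 5, with $\eta=c_0\varepsilon/(b^2+\log n)$. Choose $\rho$ and $\xi$, and then $c_0$, so that the total coefficient of $\bar s$ is at most $\delta/2$. These choices depend only on $(\alpha,a,\kappa,\delta)$. After enlarging $C$, the strict inequality (3) holds on average under $\Pi$.

**Removing the prior** For each valid procedure, the left side of (3) minus the right side is a continuous function on the compact set $\Theta(a,b)$. Indeed, the support of $\mu$ is locally constant there, and Gaussian laws are continuous in total variation. These functions form a convex set, because a mixture of valid procedures is valid.

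Suppose this set misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is then a probability measure $\Pi$ under which all of them have nonpositive mean. This contradicts the previous step, and (3) follows.

**Small $\varepsilon$** For general $\varepsilon\in[0,1]$, apply (3) with $\varepsilon'=\max\{\varepsilon,\delta/(b\sqrt{\kappa k})\}$. If $\|\mu\|_0\le k$, the laws of $Z$ at $\sqrt{1+\varepsilon'}\mu$ and at $\sqrt{1+\varepsilon}\mu$ differ in total variation by at most $(\varepsilon'-\varepsilon)\sqrt\kappa\|\mu\|/4\le\delta/4$. Since $0\le T^*\le s$, replacing one by the other costs at most $\delta s/4$. This proves Theorem 3. $\square$

## 6 Discussion

In the Gaussian model, whatever an algorithm achieves while keeping its false discovery proportion below $\alpha$ can nearly be achieved by a procedure that is valid everywhere. The restriction on complexity that remains concerns choosing among algorithms, and Theorems 3 and 4 determine its order for dense, bounded signals.

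Our procedures are randomized, and we have not addressed computation. Definition 2 is explicit, but it averages over all subsets. Theorem 3 is an existence result, and its constant comes from a compactness argument. We do not claim that its logarithmic factors are optimal, and it requires $\Sigma$ to be known. Efficient versions, and versions with an estimated covariance, remain open.

## A Proof of Proposition 1

### A.1 Construction

Since $\mathrm{Cov}(Z,Y)=\mathbf I$, the statistic $Z_i$ is independent of $Y_{-i}$. This is the conditioning used by Fithian and Lei [7]. Adding $ve_i$ to $Y$ adds $\Sigma_{ij}v$ to $Z_j$. Hence $Y_{i\to u}:=Y+(u-Z_i)e_i$ depends only on $(u,Y_{-i})$. With $\varphi$ the standard normal density, let
$$t_i(S,Y)=\int f_i\big(S,(Y_{i\to u})_S\big)\varphi(u)\,du .$$

Signals of both signs call for a signed version of $\psi$. We use a damped form of Jin's Fourier kernel [13]. With $\omega=2/(a\sqrt\rho)$, set
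$$\psi(z)=\sqrt2\,e^{-z^2/2}\int_{-1}^1(1-|x|)\,e^{\omega^2x^2}\cos(2\omega xz)\,dx .$$
Completing the square gives
$$\chi(y):=\mathbb E\,\psi(\mathcal N(y,1))=e^{-y^2/4}\,\frac{2(1-\cos\omega y)}{(\omega y)^2}.$$
Thus $\chi\ge0$, $\chi(0)=1$, and $\chi(y)\le\rho$ for $|y|\ge a$. Choose $K=K(a,\rho)\ge1$ with $|\psi(z)|\le Ke^{-z^2/2}$ and $|\psi'|\le K$. Put
$$\gamma=\frac{\rho^2}{72K^2},\qquad\zeta=2b+2\sqrt{\log n},\qquad N=\frac{12\log(6n)}{\eta\gamma^2},\qquad\Lambda=\frac N\gamma+\frac{\kappa\zeta^4}{\gamma^3}.$$
In this appendix,
$$G=\Lambda+\sum_jt_j,\qquad B=\sum_jt_j\psi(Z_j),\qquad V=\sum_{j\in\mathcal H_0}f_j .$$
For each such function $F$, let $\bar F^{[i]}=\mathbb E_S[F(S,Y_{i\to0})\mid i\notin S]$, which is a function of $Y_{-i}$. The procedure runs the selection step with
$$r_i=\bar f_i,\qquad D=(\bar B)_++\rho\bar G,\qquad D_i=(\bar B^{[i]})_++\rho\bar G^{[i]} .$$

### A.2 Stability

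Call $i$ *regular* if
$$|\bar G^{[i]}-\bar G|\le5\gamma\bar G,\qquad|\bar B^{[i]}-\bar B|\le13K\gamma\bar G,\qquad|\bar V^{[i]}-\bar V|\le\gamma(\Lambda+\bar V).\tag{4}$$
We claim that, for every $Y$, at most $N$ of the indices with $|Z_i|\le\zeta$ are irregular.

Apply Lemma 2 to $G$, to $\Lambda+V$, and to $2KG+B\in[KG,3KG]$, with $L=\log(6n)$. All but $N$ indices satisfy
$$|\bar G^{(i)}-\bar G|\le\gamma\bar G,\qquad|\bar B^{(i)}-\bar B|\le5K\gamma\bar G,\qquad|\bar V^{(i)}-\bar V|\le\gamma(\Lambda+\bar V).$$
Take such an $i$ with $|Z_i|\le\zeta$, and a set $S\not\ni i$. Use primes for values at $Y_{i\to0}$. Then $V'=V$, and $t_j'$ is the integral defining $t_j$ with $\varphi$ translated by $\Sigma_{ij}Z_i$.

Since $\sum_j\Sigma_{ij}^2\le\kappa$, at most $\kappa\zeta^4/\gamma^2\le\gamma\Lambda$ indices $j$ have $|\Sigma_{ij}|>\gamma/\zeta^2$. For every other $j$ the translation is at most $\gamma/\zeta$. Splitting the integral at $|u|=\zeta$ gives $t_j'\le e^\gamma t_j+n^{-2}$, and likewise with $t_j$ and $t_j'$ exchanged. So these $j$ satisfy
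$$|t_j'-t_j|\le2\gamma t_j+n^{-2},\qquad|\psi(Z_j')-\psi(Z_j)|\le K\gamma .$$
Summing over all $j$ gives $|G'-G|\le\sum_j|t_j'-t_j|\le2\gamma G$ and $|B'-B|\le4K\gamma G$. Averaging over $S\not\ni i$ and using $\bar G^{(i)}\le2\bar G$ proves (4).

For regular $i$ it follows that
$$|D_i-D|\le18K\gamma\bar G\le\frac\rho{4K}D.\tag{5}$$

### A.3 Validity

Let $Z$ have any mean $\nu\in\mathbb R^n$, and put $b_i=\bar t_i\psi(Z_i)$. Conditioning on $Y_{-i}$ gives $\mathbb E[b_i/D_i]=\chi(\nu_i)\mathbb E[\bar t_i/D_i]\ge0$. For a null $i$, this equals $\mathbb E[r_i/D_i]$. By Lemma 1 it suffices to show that $\sum_ib_i/D_i\le1$ for every $Y$. We have
$$\sum_i\frac{b_i}{D_i}\le1-\frac{\rho\bar G}D+\sum_i|b_i|\,\Big|\frac1{D_i}-\frac1D\Big| .$$
By (5), the regular indices contribute at most $K\bar G\cdot\rho/(2KD)=\rho\bar G/(2D)$ to the last sum. The irregular indices have total $|b_i|$ at most $KN+nKe^{-\zeta^2/2}\le2KN$. Since $D,D_i\ge\rho\Lambda$ and $D\le2K\bar G$, they contribute at most
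$$\frac{2KN}{\rho\Lambda}\le\frac\rho{4K}\le\frac{\rho\bar G}{2D}.$$
This proves validity.

### A.4 Power

Fix $\nu\in\Theta(a,2b)$. The expected number of irregular indices is at most $N+1$. We bound $\mathbb E(\bar B-\bar V)_+$ by a leave-one-out comparison in the spirit of Chatterjee [4].

Write $\bar B-\bar V=\sum_ig_i$, where $g_i=b_i-r_i\mathbb 1\{i\in\mathcal H_0\}$. The conditional mean $\mathbb E[g_i\mid Y_{-i}]$ is zero for nulls and lies in $[0,\rho]$ for non-nulls. Let
$$\Gamma=\bar G+\bar V,\qquad X=\frac{\bar B-\bar V}{\rho\Gamma},\qquad h(x)=\min\{1,x_+\},$$
and define $X_i$ as $X$, using $\bar G^{[i]},\bar B^{[i]},\bar V^{[i]}$. We have $|g_i|\le2K$ and $\sum_i|g_i|\le K\Gamma$. For regular $i$, (4) gives
$$|X_i-X|\le\frac{20K\gamma}{\rho(1-6\gamma)}\le\frac\rho{2K}.$$
Since $(\bar B-\bar V)_+\le\rho\Gamma+(\bar B-\bar V)h(X)$, and $X_i$ is a function of $Y_{-i}$,
$$\begin{aligned}\mathbb E(\bar B-\bar V)_+&\le\rho\,\mathbb E\Gamma+\sum_i\mathbb E[g_ih(X_i)]+\sum_i\mathbb E\big[g_i(h(X)-h(X_i))\big]\\&\le\tfrac32\rho\,\mathbb E\Gamma+\rho s+2K(N+1).\end{aligned}$$
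With $A=\sum_ir_i$, we also have $\mathbb E\bar G\le\Lambda+s+\mathbb EA$ and $\mathbb E\Gamma\le\Lambda+s+2\mathbb EA$. By (5), $\mathbb E\Delta\le\rho\,\mathbb EA+N+1$.

Now let $\nu$ be random. As $\bar B-\alpha A$ is a function of $Y$,
$$(D-\alpha A)_+\le\rho\bar G+\mathbb E[(\bar B-\bar V)_+\mid Y]+\big(\mathbb E[\bar V-\alpha A\mid Y]\big)_+ .$$
Substituting these bounds into Lemma 1 gives the proposition, with a last term of at most $5\Lambda/\alpha$. $\square$

## B Proof of Lemma 5

Since $\tilde p_i=\mathbb E[\hat p_i\mid\mathcal G]$, it is enough to bound $\sum_i\mathbb E(\hat p_i-p_i^\circ)^2$ for some $\mathcal G$-measurable $p_i^\circ\in[0,1]$. Let $\theta_i=\mathbb 1\{\nu_i\ne0\}$, $W_i=Z_i-\nu_i$ and $h=\xi^{-1/2}$.

**A proxy for $Z_i$** Put $Z_i^\circ=\sum_{j\in S}\Sigma_{ij}Y_j$. Given $(S,\nu)$, the difference $Z_i-Z_i^\circ$ is Gaussian. Its mean is $d_i=\sum_{j\notin S}\Sigma_{ij}(\Sigma^{-1}\nu)_j$, and its variance $\sigma_i^2$ depends only on $S$. Averaging over $S$,
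$$\mathbb E\sigma_i^2\le\eta\|\Sigma^{-1}\|(\Sigma^2)_{ii}\le\eta\kappa,\qquad\mathbb E\|d\|^2\le\eta\kappa^2\,\mathbb E\|\nu\|^2\le4\eta\kappa^2b^2\bar s .$$
If $\sigma_i^2>1/(8\log n)$, set $p_i^\circ=0$. Since $\hat p_i$ is independent of $S$, these cases cost at most $8\eta\kappa\bar s\log n$ in total.

Otherwise $\Pr(|Z_i-Z_i^\circ|>1\mid S,\nu)\le4d_i^2+2/n$, so these events cost at most $16\eta\kappa^2b^2\bar s+2$ in total. It remains to define $p_i^\circ$ when $\sigma_i^2\le1/(8\log n)$, and to bound its error on $\{|Z_i-Z_i^\circ|\le1\}$.

**Large statistics** If $|Z_i^\circ|>h$, let $p_i^\circ$ be $\tilde\nu_i/Z_i^\circ$ truncated to $[0,1]$. We have
$$\hat p_iZ_i^\circ-\tilde\nu_i=\hat p_i(Z_i^\circ-Z_i)+\mathbb E[\theta_iW_i\mid\mathcal F]+(\hat\nu_i-\tilde\nu_i).$$
This case therefore costs at most $6\xi\,\mathbb E\theta_i+3\mathbb E(\hat\nu_i-\tilde\nu_i)^2$.

**Bounded statistics** Suppose $|Z_i^\circ|\le h$, so that $|Z_i|\le h+1$. By Markov's inequality, the event $\mathbb E[\theta_ie^{W_i^2/4}\mid\mathcal F]>1/\xi$ has probability at most $\sqrt2\,\xi\,\mathbb E\theta_i$. Outside this event, the law $\hat\pi$ of $\nu_i$ given $\mathcal F$ lies in the weakly compact set
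$$\mathcal K=\Big\{\text{laws }\pi\text{ on }\{0\}\cup\{|x|\ge a\}:\ \int e^{x^2/8}d\pi\le1+e^{(h+1)^2/4}/\xi\Big\}.$$

For $\pi\in\mathcal K$, let $p(\pi)=1-\pi(\{0\})$ and $g_\pi(v)=\frac d{dv}\log\int e^{vx}d\pi$. The map $\pi\mapsto g_\pi\in L^2[0,1]$ is continuous by uniform integrability. It is injective because $g_\pi$ determines the moment generating function. The map $p$ is continuous because $0$ is an isolated point. By compactness, $p(\pi)$ is a uniformly continuous function of $g_\pi$. Hence, for large enough $\ell=\ell(a,\xi)$, the $\ell$-Lipschitz function
$$\Psi(g)=1\wedge\inf_{\pi\in\mathcal K}\big\{p(\pi)+\ell\|g-g_\pi\|_{L^2}\big\}$$
satisfies $(p(\pi)-\xi)_+\le\Psi(g_\pi)\le p(\pi)$ on $\mathcal K$.

Let $p_i^\circ$ be $\Psi$ evaluated at the $\mathcal G$-measurable function $v\mapsto\tilde\nu_i(S,(Y+ve_i)_S)$. The likelihood is proportional to $\exp(\nu^\top Y-\nu^\top\Sigma^{-1}\nu/2)$, so $g_{\hat\pi}(v)=\hat\nu_i(m,Y+ve_i)$. On the event under consideration, therefore,
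$$(\hat p_i-p_i^\circ)^2\le2\xi\hat p_i+2\ell^2\int_0^1(\hat\nu_i-\tilde\nu_i)^2(Y+ve_i)\,dv .$$
Given $m$, the ratio of the density of $Y$ at $Y+ve_i$ to its density at $Y$ is $\int e^{v(x-Z_i)-v^2/2}d\hat\pi(x)$. By Jensen's inequality this is at least some $c(a,\xi)>0$ when $\hat\pi\in\mathcal K$, $|Z_i|\le h+1$ and $v\in[0,1]$. A change of variables then bounds the expectation of the last integral, on this event, by $\mathbb E(\hat\nu_i-\tilde\nu_i)^2/c(a,\xi)$.

Summing over the cases and over $i$ proves the lemma. $\square$

## C Proof of Theorem 4

We use two standard facts about a channel whose $N$ codewords are drawn independently from an input law. Let $\iota$ be the information density, that is, the log ratio of the joint density of input and output to the product of their marginals. For every $t$:

- The average error probability of maximum likelihood decoding is at most $\Pr(\iota\le t)+(N-1)e^{-t}$. This is Shannon's random coding bound; see [8].
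- The expected total variation distance between the output law of a uniformly chosen codeword and the marginal output law is at most $\Pr(\iota>t)+\frac12\sqrt{e^t/N}$. This is the soft covering lemma [10, 5].

Let the input $\theta$ have i.i.d. Bernoulli$(1/4)$ entries, and let the output be $Z\sim\mathcal N(\sqrt\lambda a\theta,\mathbf I)$, with $\lambda\in[1,2]$. Then $\iota$ is a sum of i.i.d. terms, with mean $nI_\lambda$ and variance at most $nv(a)$. By (2), $I_{1+\varepsilon}\le I_1+\varepsilon a^2/2$.

Fix a small $c>0$ and then a large $A$. Draw $M$ blocks of $N$ codewords, where
$$N=\big\lceil e^{nI_1-2A\sqrt n}\big\rceil,\qquad M=\big\lceil e^{\varepsilon a^2n/2+4A\sqrt n}\big\rceil .$$
Let $\mathcal A_m$ decode within block $m$ and reject the support of the decoded word. Let $\theta$ be uniform among all $MN$ codewords. By the first fact, with $t=nI_1-A\sqrt n$, and Chebyshev's inequality,
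$$\mathbb E\max_mU_{a\theta}(\mathcal A_m)\ge n/4-cn .$$

Suppose that every realization of the code admits a valid procedure that loses less than $cn$ at every $\mu\in\{0,a\}^n$. Run this procedure at $\lambda=1+\varepsilon$. Then the average over $i$ of $\Pr(\theta_i=1,\ i\text{ not rejected})$ is at most $2c$.

Apply the second fact to all $MN$ codewords and the channel $\theta\mapsto(Z,\theta_i)$, with $t=nI_{1+\varepsilon}+A\sqrt n$. Its information density exceeds $\iota$ by a nonnegative term of mean at most $\log2$, and $e^t/(MN)\le e^{-A\sqrt n}$. So, for large $A$, the law of $(\text{code},Z,\theta_i)$ is within total variation $c$ of the law in which $\theta$ is drawn from the input law independently of the code.

Under the latter law, let $x_i$ and $y_i$ be the probabilities of not rejecting $i$, given $\theta_i=0$ and $\theta_i=1$ respectively. The average of the $y_i$ is at most $12c$. The two conditional laws differ only by a shift of $Z_i$ by at most $\sqrt2a$, so Cauchy–Schwarz gives $x_i\le e^{a^2}\sqrt{y_i}$. Returning to the original law, the average FDR is at least
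$$\mathbb E[V]/n\ge3/4-e^{a^2}\sqrt{12c}-c>1/2$$
for small $c$. This contradicts validity. $\square$

## D Proof of Corollary 2

Let $g$ be a standard Gaussian vector. Truncation and the contraction principle [6] give, for every $u>0$,
$$n^{-1}\mathbb E\sup_{x\in\mathcal Q_{\rm inv}}\langle x,g\rangle\le u\,\mathrm{Rad}(\mathcal Q_{\rm inv})+q_0^{-1}\mathbb E\big[|g_1|\mathbb 1\{|g_1|>u\}\big].$$
The left side therefore tends to zero. By Sudakov's inequality [6], for each fixed $\xi>0$ the set $\mathcal Q_{\rm inv}$ has a Euclidean $\xi\sqrt n$-net of size $e^{o(n)}$. List the rules $\mathcal A_{q,t}$ with weights in this net and with $t$ on a grid of mesh $\xi$.

For a fixed set of nulls, changing one decision changes $T-\alpha^{-1}(V-\alpha R)_+$ by at most $2/\alpha$. By Cauchy–Schwarz, $P_i$ falls in a given interval of length $d$ with probability at most $e^{b^2/2}\sqrt d$. Hence every $\mathcal A_{q,t}$ has net power within $O(n\sqrt\xi)$ of a listed rule. Replacing $\mu$ by $\mu'=\mu/\sqrt{1+\varepsilon}$, with the same noise, changes each decision with probability at most $\varepsilon b$.

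Apply Theorem 3 at $\mu'\in\Theta(a/2,b)$ with $k=n$. The total loss at $\mu$ is $O(n(\delta+\varepsilon+\sqrt\xi))+o(n)$. Let $\delta,\varepsilon,\xi\to0$ slowly. $\square$

## References

[1] T. Ahn, L. Lin and S. Mei. Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.

[2] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.

[3] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 1995.

[4] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

[5] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 2013.

[6] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[7] W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*, 2022.

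[8] Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory*, 2010.

[9] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[10] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory*, 2006.

[11] N. Ignatiadis and W. Huber. Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B*, 2021.

[12] R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

[13] J. Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B*, 2008.

[14] L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B*, 2018.

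[15] A. Li and R. F. Barber. Multiple testing with the structure adaptive Benjamini–Hochberg algorithm. arXiv:1606.07926; *J. R. Stat. Soc. B*, 2019.

[16] Y. Luo, W. Fithian and L. Lei. Estimating the FDR of variable selection. arXiv preprint, 2024.

[17] J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *J. Mach. Learn. Res.*, 2024.

[18] J. D. Storey. A direct approach to false discovery rates. *J. R. Stat. Soc. B*, 2002.

[19] R. Wang and A. Ramdas. False discovery rate control with e-values. *J. R. Stat. Soc. B*, 2022.

[20] Z. Zhao and W. Sun. False discovery rate control for structured multiple testing: asymmetric rules and conformal q-values. arXiv:2311.15322.
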